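# Exactly When Finite Memory Suffices for Almost-Sure Near-Optimal Learning in Markov Decision Processes with Long-Run Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-memory strategy can learn a near-optimal mean payoff with probability one, provided that the Markov decision process is strongly connected and that its topology and a lower bound on its transition probabilities are given. We replace these assumptions by one that is necessary and sufficient: the time needed to leave an end component and come back must be polynomial in the inverse of the least probability *inside that component*. Firstly, we construct a strategy that works under this condition alone. It covers, for instance, all ergodic systems of a given size. Secondly, we show that no finite-memory strategy works when the condition fails, and that the memory required is linear in the degree of the polynomial.

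## 1 INTRODUCTION

**Markov decision processes** (MDPs, see Puterman (2005)) describe a controller acting in a random environment. When the interaction has no fixed end, performance is naturally measured by the long-run average reward, or mean payoff. When the probabilities and rewards are unknown, the controller has to learn them on the same run on which it is evaluated.

**Finite-memory learning** is possible with a strong guarantee. Křetínský et al. (2020, Theorem 1) construct, for every $\varepsilon>0$, a finite-memory strategy whose mean payoff is $\varepsilon$-optimal *with probability one*. It explores for a fixed number of steps, exploits for a fixed number of steps, forgets, and starts again. The theorem assumes a known, strongly connected topology and a known lower bound $\mathbf p_{\min}$ on all nonzero probabilities. The authors go on to relax the knowledge of the topology, but regard $\mathbf p_{\min}$ as forced by finite memory.

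**Prior knowledge** of some kind is indeed needed, and we determine exactly how much. A strategy that is right with probability one can never stop checking the alternatives to its current behaviour. If a check is expensive, checks have to be rare. A finite machine cannot count arbitrarily far, but it can wait for a rare transition of the MDP itself. Learning turns out to be possible precisely when every end component contains a transition that is rare enough to pay for leaving it. We call such MDPs *self-timed*.

**Our contributions** are the following:

- We characterize the classes of transition functions for which almost-sure near-optimal learning with finite memory is possible (Theorem 1). Nothing is assumed about connectivity, topology or probabilities.
- We give a strategy for all these classes (Theorem 3), based on a gadget that we call a *lock*. In particular, one strategy is almost surely $\varepsilon$-optimal in all ergodic MDPs on given states and actions, whatever their probabilities, diameter and mixing time.
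- We show that its memory size is optimal in each of the two parameters of the condition (Proposition 1). In the setting of Křetínský et al. (2020), the number of memory elements becomes independent of $\mathbf p_{\min}$.
- We identify the strongly connected topologies that need no quantitative knowledge at all (Corollary 2).

**Related work.** The closest work is Křetínský et al. (2020), from which we take the model and the idea of forgetting. Earlier, Křetínský et al. (2018) used $\mathbf p_{\min}$ to obtain near-optimality with high probability using finite memory, and almost-sure optimality using infinite memory. The same bound is customary in statistical model checking (Daca et al., 2016; Agarwal et al., 2022).

Several learning algorithms need no such bound (Jaksch et al., 2010; Tuynman et al., 2024; Lee et al., 2026; Yu and Heidt, 2026), but their counters are not bounded in advance. A regret minimizer can be restarted periodically to keep its memory finite. The period then has to be tuned to a known bound, for example on the diameter. Our classes need not admit such a bound.

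We borrow several classical ideas. Finite automata that change their decision only after an unlikely run of observations, or with a small artificial probability, go back to Robbins (1956), Hellman and Cover (1970) and Cover and Hellman (1970). Computation by automata with coins of unknown bias is studied by Mossel and Peres (2005). Lovász and Winkler (1995) apply the Markov chain tree theorem to unknown chains. Locks use the fact that walks with the same transition counts are equally likely. This is the Markov chain form (Diaconis and Freedman, 1980) of the symmetry behind the fair coin of von Neumann (1951).

## 2 PRELIMINARIES

### 2.1 MARKOV CHAINS

We use two standard facts about finite Markov chains.

**(F1)** Suppose a chain has at most $n$ states, all its nonzero probabilities are at least $p$, and a target set is reachable from every state. Then the expected time to hit the target is at most $(n-1)p^{-(n-1)}\le np^{-n}-1$.

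**(F2)** In an irreducible chain, let every state independently draw an arrow to a random successor. Let $z_s$ be the probability that the arrows of the states other than $s$ form a tree directed towards $s$. Then the stationary probability of $s$ is $z_s/\sum_{s'}z_{s'}$ (the tree theorem, see Anantharam and Tsoucas (1989)). It also equals the inverse of the expected return time to $s$.

### 2.2 MARKOV DECISION PROCESSES

A *signature* consists of a finite set $Q$ of states, an initial state $q_0$, and a finite nonempty set $A(q)$ of actions for each state $q$. We write
$$X=\{(q,a):q\in Q,\ a\in A(q)\},\qquad n=|Q|,\qquad k=|X|,$$
and call the elements of $X$ *pairs*.

**Definition 1.** *An* MDP *$\mathcal M=(P,R)$ over a signature consists of a transition function $P:X\to\mathrm{Dist}(Q)$ and a reward function $R:X\times Q\to[0,1]\cap\mathbb Q$.*

A *transition* is a triple $e=(q,a,q')$ with $P(e):=P(q'|q,a)>0$. The set $T$ of transitions is the *topology*. A *walk* is a finite sequence of transitions, each starting where the previous one ends.

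A *strategy* maps histories to distributions over available actions. We write $q_t,a_t,R_t$ for the state, action and reward of step $t$, and set
$$\mathbf{MP}=\liminf_{j\to\infty}\frac1j\sum_{t<j}R_t,\qquad \mathbf{Val}(\mathcal M)=\sup_\sigma \mathrm E^\sigma[\mathbf{MP}].$$

**Definition 2.** *A* finite-memory strategy *is given by a finite set $M$ of memory elements, an initial element $m_0$, an output function $f_o$ and an update function $f_u$. It draws $a_t$ from the distribution $f_o(m_t,q_t)$ and sets $m_{t+1}=f_u(m_t,q_t,a_t,R_t)$. It is* deterministic *if all its output distributions are Dirac.*

We describe our strategies as if the update could also read $q_{t+1}$. To fit Definition 2, store the last pair and its rounded reward, and complete the update one step later. This multiplies the memory size by $O(k/\varepsilon)$, which our bounds absorb.

**Definition 3.** *For $F\subseteq X$, let $S(F)$ be the set of states of its pairs. A nonempty set $F$ is an* end component (EC) *if its transitions stay in $S(F)$ and make $S(F)$ strongly connected.*

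We only consider ECs that are reachable from $q_0$. Distinct maximal ECs (MECs) have disjoint sets of states. A MEC is *bottom* if it contains all pairs of its states. A bottom MEC always exists, and it is itself a strongly connected MDP. We call $P$ *weakly communicating* if it has exactly one MEC. The ECs other than this MEC are then called *proper*.

A *loop* is an EC $Z$ with exactly one pair at each of its states. It is an irreducible Markov chain, and we write $g(Z)$ for its mean payoff. The next two facts are also standard (Puterman, 2005; Baier and Katoen, 2008; Bertsekas and Tsitsiklis, 1991).

**(F3)** Under any strategy, almost surely, all transitions of the pairs played infinitely often are taken infinitely often. These pairs form an EC.

**(F4)** In a weakly communicating MDP, $\mathbf{Val}(\mathcal M)$ is the maximum of $g(Z)$ over all loops $Z$. Within the MEC, minimal expected hitting times are finite and are attained by deterministic memoryless strategies.

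### 2.3 ASSUMPTIONS

The learner knows the signature and observes the states and rewards of a single run. All its other knowledge is expressed by a set $\mathcal P$ of transition functions that contains the true one. The reward function is arbitrary and unknown.

### 2.4 PROBLEM STATEMENT

**Definition 4.** *A set $\mathcal P$ is* learnable *if for every $\varepsilon\in(0,1)$ there is a finite-memory strategy $\sigma$ such that*
$$\Pr\nolimits^\sigma_{\mathcal M}[\mathbf{MP}\ge\mathbf{Val}(\mathcal M)-\varepsilon]=1$$
*for every $\mathcal M=(P,R)$ with $P\in\mathcal P$.*

In these terms, Theorem 1 of Křetínský et al. (2020) says that the transition functions with a given strongly connected topology and all nonzero probabilities at least $\mathbf p_{\min}$ form a learnable set. We ask which sets are learnable.

## 3 SELF-TIMED MARKOV DECISION PROCESSES

For an EC $F$, let $p(F)$ be the least probability of a transition of $F$. Now let $P$ be weakly communicating and $F$ proper. An *exit* of $F$ is a pair $(q,a)\notin F$ with $q\in S(F)$. Its successors may or may not lie in $S(F)$.

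The *return time* $\mathrm{ret}(F)$ is the least expected number of steps needed to play an exit and be in $S(F)$ again. The minimum ranges over all exits and all ways to continue, and the exit itself counts as one step. Since the MEC is strongly connected and bottom, exits exist and $1\le \mathrm{ret}(F)<\infty$.

**Definition 5.** *Let $B\ge1$ and $d\ge0$ be integers. A transition function is* $(B,d)$-self-timed *if it is weakly communicating and every proper EC $F$ satisfies*
$$\mathrm{ret}(F)\le B\cdot p(F)^{-d}.$$

Only the cheapest exit is constrained, and only the probabilities inside $F$ enter the bound.

**Theorem 1.** *A set $\mathcal P$ of transition functions is learnable if and only if there are $B$ and $d$ such that every $P\in\mathcal P$ is $(B,d)$-self-timed.*

Sufficiency is proved in Sections 4 and 5, and necessity in Section 6. Call $P$ *ergodic* if every deterministic memoryless strategy induces an irreducible chain.

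**Corollary 1.** *Over any signature, the following sets are learnable:*

1. *all weakly communicating $P$ whose nonzero probabilities are at least a given $\mathbf p_{\min}$;*
2. *all $P$ whose diameter is at most a given number $D_0$;*
3. *all ergodic $P$, and in particular all $P$ with full support;*
4. *every finite union of learnable sets.*

*Proof.* In the first case $\mathrm{ret}(F)\le n\mathbf p_{\min}^{-n}$ by (F1). In the second, every state can be reached from every other in expected time at most $D_0$, so $\mathrm{ret}(F)\le D_0+1$. In the third, $S(F)=Q$ for every EC, so $\mathrm{ret}(F)=1$. Thus $d=0$ works in all three cases. For a union, take the largest $B$ and the largest $d$. □

**Example.** Consider the following transition function $P_{x,y}$, with initial state $s$ and parameters $x\in[0,\frac12]$ and $y\in(0,1)$.

| state | action | successors |
|---|---|---|
| $s$ | $a$ | $s'$ with probability $x$, otherwise $s$ |
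| $s$ | $b$ | $s''$ |
| $s'$ | $a$ | $s$ |
| $s''$ | $b$ | $s$ with probability $y$, otherwise $s''$ |

There are two proper ECs, $F_a$ and $F_b$, one for each action. We have $\mathrm{ret}(F_b)\le2$ and $\mathrm{ret}(F_a)=1+1/y$. Moreover, $p(F_a)=x$ if $x>0$, and $p(F_a)=1$ if $x=0$.

All $P_{x,y}$ with $x>0$ and $y\ge x^d$ are $(2,d)$-self-timed. They form a learnable set, although the cost of trying $b$ once is unbounded. In contrast, the set of all $P_{0,y}$ is not learnable, and neither is the set of all $P_{1/j,\,2^{-j}}$ with $j\ge2$.

## 4 SELF-TIMED LEARNING

We first work under two assumptions, both of which are removed in Section 5:

1. The topology $T$ is known, and $X$ is an EC.
2. The rewards are known and lie in $\{\delta,2\delta,\dots,1\}$, where $1/\delta\ge2$ is an integer.

The strategy plays in episodes.

- **Explore:** It collects samples until it can select a *plan*. A plan consists of a memoryless strategy $\pi$ and an order in which the other pairs can be tried.
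- **Exploit:** It follows $\pi$, but regularly attempts to traverse a long closed walk, the *lock* of the plan. An attempt is abandoned at the first deviation. The phase ends when an attempt succeeds.
- **Forget:** It discards the plan and starts a new episode.

Neither phase has bounded length, and this causes two difficulties. Attempts must be cheap when the plan is good. Also, a bad plan must not be kept longer than a good one, since otherwise rare mistakes could occupy most of the time. The *order* of the transitions in a lock takes care of the first difficulty, and their *multiplicities* take care of the second.

**Theorem 2.** *Under the two assumptions, one can compute from $T,R,B,d,\delta$ a strategy with at most $(d+1)(2k/\delta)^{O(k)}$ memory elements such that*
$$\Pr[\mathbf{MP}\ge\mathbf{Val}(\mathcal M)-5\delta]=1$$
*for every $(B,d)$-self-timed $P$ with topology $T$ and every initial state. There is also a deterministic such strategy with at most $B(d+1)(2k/\delta)^{O(k)}$ memory elements.*

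Let $\ell=k-n$. If $\ell=0$, there is only one strategy and the claim is trivial, so we assume $\ell\ge1$. We write $p=p(X)$. This number is used only in the analysis. The *regret* of a stretch of steps is the sum of $\mathbf{Val}(\mathcal M)-R_t$ over these steps.

### 4.1 PLANS

Let $F$ be a proper EC, and merge $S(F)$ into a single state whose actions are the exits of $F$. A *detour* from $F$ is a loop $Z$ of this merged MDP that contains the merged state. We view $Z$ as a subset of $X$. It consists of one exit and of one pair at each of some states outside $S(F)$.

Let $t(Z)$ be the expected return time of the merged state in $Z$. The set $F\cup Z$ is an EC, and $\mathrm{ret}(F)=\min_Z t(Z)$ by (F4).

**Definition 6.** *A* plan *is a sequence $Z_0,\dots,Z_\ell$ in which $Z_0$ is a loop and each $Z_i$ with $i\ge1$ is a detour from $F_{i-1}:=Z_0\cup\dots\cup Z_{i-1}$. It is* good *if*
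$$g(Z_0)\ge\mathbf{Val}(\mathcal M)-\delta\qquad\text{and}\qquad t(Z_i)\le2\,\mathrm{ret}(F_{i-1})\ \text{ for all } i\ge1 .$$

Each detour adds one more pair than it adds states, so $|F_i|-|S(F_i)|=i$. No set of pairs has this difference above $\ell$. Hence adding detours reaches $X$ after exactly $\ell$ steps, and $F_\ell=X$.

Fix a plan. Write $S_i=S(F_i)$, $p_i=p(F_i)$ and $g=g(Z_0)$, and let $x_i$ be the exit in $Z_i$. The pairs other than $x_1,\dots,x_\ell$ comprise exactly one pair per state. They define a deterministic memoryless strategy $\pi$.

Fix a state $o\in S_0$. From $S_i$, the strategy $\pi$ uses only pairs of $F_i$ and reaches $o$ almost surely. Let $h(s)$ be the expected sum of $R_t-g$ that $\pi$ collects from $s$ until it hits $o$, with $h(o)=0$. By (F1),
$$|h(s)|\le np_i^{-n}\qquad\text{for } s\in S_i. \tag{1}$$

Define the *cost* of a pair by
$$\Delta(q,a)=g+h(q)-\sum_{q'}P(q'|q,a)\big(R(q,a,q')+h(q')\big).$$
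The pairs of $\pi$ have cost zero. For $q\ne o$ this follows by conditioning on the first step. For $q=o$ it holds because the expected sum of $R_t-g$ between two visits to $o$ is zero.

By telescoping and optional stopping, for any strategy started in a state $s$ and any stopping time $\tau$ of finite mean,
$$\mathrm E\sum_{t<\tau}(g-R_t)=\mathrm E\sum_{t<\tau}\Delta(q_t,a_t)+\mathrm E\,h(q_\tau)-h(s). \tag{2}$$

From now on, let $D=d+n$.

**Lemma 1.** *If $P$ is $(B,d)$-self-timed and the plan is good, then $\Delta(x_i)\le 2(B+n)\,p_{i-1}^{-D}$ for $1\le i\le\ell$.*

*Proof.* Apply (2) to playing $x_i$ and then following $\pi$ until the state is in $S_{i-1}$. The left side is at most $t(Z_i)\le2Bp_{i-1}^{-d}$. The only cost incurred is $\Delta(x_i)$. Both the first and the last state lie in $S_{i-1}$, so (1) gives $\Delta(x_i)\le 2Bp_{i-1}^{-d}+2np_{i-1}^{-n}$. □

### 4.2 EXPLORATION

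Finite memory cannot hold estimates of arbitrarily small probabilities. It can, however, compare two such probabilities, and this suffices to find a good plan.

**Lemma 2.** *There is a deterministic procedure with $(2k/\delta)^{O(k)}$ memory elements that, for every $P$ with topology $T$ and from every state, outputs a plan that is good with probability at least $1-\delta$. Its expected duration is at most $Cp^{-3k}$. Here $C$ is a computable integer that depends only on $n,k,\delta$ and satisfies $2n\le C\le(2k/\delta)^{O(k)}$.*

*Proof.* **Samples.** A *sample* $\omega$ assigns to every pair $x$ an independent successor drawn from $P(\cdot|x)$. To obtain one, go through the pairs in a fixed order. For each pair, move to its state using actions on shortest paths of $T$, play it, and record the successor.

Successive samples are independent. By (F1), each takes at most $knp^{-n}$ steps in expectation, whatever the past. Every possible value of a sample has probability at least $p^k$.

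**Scores.** Give a loop $Z$ the score $g(Z)$, and a detour $Z$ the score $1/t(Z)$. A sample determines one arrow at each state of the chain $Z$, where for a detour we use the merged chain. If these arrows form more than one cycle, set $U_Z=V_Z=0$. Otherwise:

- for a loop, let $\delta U_Z$ be the total reward on the cycle and $\delta V_Z$ its length;
- for a detour, let $U_Z\in\{0,1\}$ indicate whether the cycle contains the merged state, and let $V_Z$ be its length.

There is a unique cycle and it contains $s$ exactly when the arrows of the other states form a tree towards $s$. This event is independent of the arrow at $s$. Summing over $s$ and using (F2), we see that the score of $Z$ equals $\mathrm E U_Z/\mathrm E V_Z$. Both variables are integers in $[0,n/\delta]$ with positive mean.

**Comparisons.** Put
$$G=2n^2/\delta^2,\qquad \gamma=\delta2^{-k},\qquad H=72\,Gk8^k/\delta^3 .$$
To compare $Z$ with $Z'$, repeatedly draw two fresh samples $\omega,\omega'$ and compute
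$$Y=U_Z(\omega)V_{Z'}(\omega'),\qquad Y'=U_{Z'}(\omega)V_Z(\omega').$$
Keep the two sums $\sum Y$ and $\sum Y'$, and stop once their total is at least $H$. The candidate with the larger sum wins, with ties broken in a fixed way.

The ratio $\mathrm EY/\mathrm EY'$ is the ratio of the two scores. Also $Y+Y'\le G\le H$, so the final total lies in $[H,2H]$. By Wald's identity, the number $\tau$ of repetitions satisfies
$$\mathrm E\tau\cdot\mathrm E(Y+Y')\le2H.$$
Since $\mathrm E(Y+Y')\ge p^{2k}$, we get $\mathrm E\tau\le2Hp^{-2k}$.

Say that the comparison *errs* if the loser's score exceeds $1+\gamma$ times the winner's. To bound the probability of this, suppose by symmetry that $\mathrm EY>(1+\gamma)\mathrm EY'$. Then
$$\beta:=\frac{\mathrm E(Y-Y')}{\mathrm E(Y+Y')}\in[\gamma/3,\,1].$$
The variable $\xi=Y-Y'-\beta(Y+Y')$ has mean zero, and $\xi^2\le4G(Y+Y')$. Wald's second identity gives
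$$\mathrm E\Big[\big(\textstyle\sum\xi\big)^2\Big]=\mathrm E\tau\cdot\mathrm E[\xi^2]\le8GH.$$
An error implies $\sum Y\le\sum Y'$, and hence $\sum\xi\le-\beta H$. By Chebyshev's inequality, its probability is at most $72G/(\gamma^2H)=\delta/(k2^k)$.

**Selection.** Scan all loops, each time comparing the next loop with the current winner. Let $Z_0$ be the final winner. Then select $Z_1,\dots,Z_\ell$ in turn, by scanning the detours from the EC built so far.

There are at most $k$ scans, each with at most $2^k$ candidates. So with probability at least $1-\delta$, no comparison errs. In that case, each scan returns a score that is at least $(1+\gamma)^{-2^k}\ge1-\delta\ge\frac12$ times the best one, and the plan is good.

The expected duration is at most
$$k2^k\cdot4Hp^{-2k}\cdot knp^{-n}\le Cp^{-3k},\qquad\text{where } C=4k^32^kH.$$
The procedure stores a partial plan, two candidates, two partial samples and two sums bounded by $2H$. This gives the memory bound. □

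### 4.3 EXPLOITATION

**Lemma 3 (Locks).** *One can compute from $T$ and $d$ integers $\mu(e)\ge3k$ for $e\in T$, with $\lambda:=\sum_e\mu(e)\le6Dk^7$, such that the following holds. For every plan and every state $s$, there is a walk from $s$ that*

- *(a) uses every transition $e$ exactly $\mu(e)$ times, and*
- *(b) for each $i\ge1$, uses every transition of $F_{i-1}$ at least $D$ times before it first plays $x_i$.*

*Proof.* Every EC has, from each of its states, a closed walk that stays in the EC, uses all its transitions, and has length at most $n^2k+n\le2k^3$. To obtain it, join the at most $nk$ transitions by shortest paths.

Fix such a walk $c$ for $X$, independently of the plan. Put $m=3Dk^4$, and let $\mu(e)$ be $m$ times the number of occurrences of $e$ in $c$. Then $\mu(e)\ge m\ge3k$ and $\lambda\le6Dk^7$. In the multigraph with $\mu(e)$ copies of each transition $e$, every state has equal in-degree and out-degree.

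Given a plan, let $c_i$ be such a closed walk for $F_i$ from $o$. Let $v$ be a shortest walk from $s$ to $o$ using pairs of $\pi$, followed by
$$c_0^{\,D}\,c_1^{\,D}\cdots c_{\ell-1}^{\,D}.$$
The length of $v$ is at most $n-1+2\ell Dk^3<m$.

Delete the edges of $v$ from the multigraph. At least one copy of every transition remains, so the remainder is strongly connected. Its degrees are balanced, except that, if $s\ne o$, the state $o$ has one extra outgoing edge and $s$ has one extra incoming edge. By Euler's theorem, the remainder can be traversed by a single walk from $o$ to $s$. Appending this walk to $v$ gives (a).

The prefix ending with $c_{i-1}^{\,D}$ uses only pairs of $\pi$ and of $F_{i-1}$, so it does not play $x_i$. This gives (b). □

We call this walk the *lock* of the plan at $s$. By (a), the product of the probabilities along any lock is the same number
$$u=\prod_{e\in T}P(e)^{\mu(e)}\le p^{3k}.$$

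Let
$$\Lambda=\frac{\max\{2k\lambda(B+n),\ C\}}{\delta},$$
and choose either $(K,\eta)=(\lambda,\lambda/\Lambda)$ or $(K,\eta)=(\Lambda,1)$. In both cases $K\ge\lambda$ and $K/\eta=\Lambda$. The second choice yields the deterministic strategy.

The exploitation phase consists of *blocks* of exactly $K$ steps. In a block that starts in state $s$, the strategy acts as follows.

- It plays the actions of the lock at $s$ for as long as the observed transitions agree with the lock. If they disagree, the attempt has *failed*.
- When the lock calls for $x_1$ for the first time, it plays $x_1$ only with probability $\eta$. Otherwise it plays the action of $\pi$, and the attempt has failed.
- After a failure, or after completing the lock, it follows $\pi$ until the block ends.

The phase ends with the first block in which the lock is completed. The outcome of the random choice is visible in the action played, so the memory update is deterministic, as Definition 2 requires.

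**Lemma 4.** *For every plan and every starting state, the exploitation phase has the same expected length $W=\Lambda/u$. If $P$ is $(B,d)$-self-timed and the plan is good, its expected regret is at most $3\delta W$.*

*Proof.* Whatever the past, a block completes its lock with probability exactly $\eta u$. So the number of blocks is geometric, and the expected length is $K/(\eta u)=W$. Note that
$$\delta W\ge Cp^{-3k}\ge2np^{-n}. \tag{3}$$

Now let the plan be good. By (b), the first exit played in a lock is $x_1$. For a block to play $x_i$ at all, the attempt must therefore pass the random choice, and it must take the least likely transition of $F_{i-1}$ at $D$ prescribed positions. This has probability at most $\eta p_{i-1}^D$. Even then, $x_i$ is played at most $\lambda$ times.

By Lemma 1, the expected total cost of a block, given the past, is thus at most
$$\sum_{i=1}^{\ell}\lambda\,\eta\, p_{i-1}^{D}\cdot2(B+n)\,p_{i-1}^{-D}\le2k\lambda(B+n)\eta\le\delta K .$$
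So the expected total cost of the phase is at most $\delta W$.

In (2), the two terms involving $h$ contribute at most $2np^{-n}\le\delta W$, by (1) and (3). Replacing $g$ by $\mathbf{Val}(\mathcal M)\le g+\delta$ adds at most another $\delta W$. □

### 4.4 PROOF OF THEOREM 2

Consider one episode, from any starting state. The regret of a single step is at most $1$. Therefore:

- Exploration has expected regret at most $\delta W$, by Lemma 2 and (3).
- Exploitation of a good plan has expected regret at most $3\delta W$, by Lemma 4.
- A plan that is not good is selected with probability at most $\delta$. Its exploitation has expected length $W$, and hence expected regret at most $W$.

So an episode has expected regret at most $5\delta W$, while its expected length is at least $W$. Let $J_j$ be the sum of $R_t-\mathbf{Val}(\mathcal M)+5\delta$ over episode $j$. Its conditional expectation, given the earlier episodes, is nonnegative.

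Because the strategy forgets, the law of an episode depends only on its first state. Its length is an almost surely finite hitting time in a finite Markov chain. Hence the lengths and the $J_j$ have uniformly bounded second moments. The strong law for martingale differences gives, almost surely,
$$\liminf_{j\to\infty}\frac{J_1+\dots+J_j}{j}\ge0 .$$
By the Borel–Cantelli lemma, the length of episode $j$ is almost surely $o(j)$. As $j$ episodes take at least $j$ steps, $\mathbf{MP}\ge\mathbf{Val}(\mathcal M)-5\delta$ almost surely.

During exploitation, the strategy stores the plan, the first state of the block, a counter up to $K$, and whether the attempt has failed. Together with Lemma 2, this gives $K(2k/\delta)^{O(k)}$ memory elements. The two choices of $K$ give the two stated bounds. □

## 5 LEARNING WITH UNKNOWN TOPOLOGY

We now drop both assumptions of Section 4, and we also allow several MECs. For a bottom MEC $E$, let $\mathbf{Val}(E)$ be its value as an MDP.

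**Theorem 3.** *Given the signature, $B$, $d$ and a rational $\varepsilon\in(0,1)$, one can compute a strategy with at most $(d+1)(2k/\varepsilon)^{O(nk)}$ memory elements that has the following property. In every MDP whose bottom MECs are $(B,d)$-self-timed, almost surely the run enters a bottom MEC $E$ and $\mathbf{MP}\ge\mathbf{Val}(E)-\varepsilon$. In particular, if $P$ is $(B,d)$-self-timed, then*
$$\Pr[\mathbf{MP}\ge\mathbf{Val}(\mathcal M)-\varepsilon]=1 .$$
*There is also a deterministic such strategy with at most $B(d+1)(2k/\varepsilon)^{O(nk)}$ memory elements.*

*Proof.* Let $\delta=1/\lceil6/\varepsilon\rceil$. The strategy keeps a table of the transitions seen so far, with their rewards rounded up to positive multiples of $\delta$. This table is never forgotten.

A nonempty set $S$ of states *looks closed* if every pair at $S$ has a recorded transition, and the recorded transitions from $S$ stay in $S$ and make it strongly connected. Each state lies in at most one such set. The strategy has two modes.

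- If the current state lies in a set $S$ that looks closed, it starts the strategy of Theorem 2 for $S$, with the recorded topology and rewards. It aborts this call as soon as a new transition occurs.
- Otherwise, it plays the actions of each state in round-robin order.

The table changes at most $nk$ times, so there are finitely many calls.

Almost surely, the second mode does not last forever. If it did, all actions of the states visited infinitely often would be played infinitely often. By (F3), these states would eventually look closed.

Consider a call for $S$ at whose start some pair $x$ at $S$ has an unrecorded transition. We claim that this call is almost surely aborted. Under any transition function with the recorded topology, self-timed or not, the called strategy plays $x$ infinitely often almost surely. Indeed, all its phases end, and a completed lock plays every pair. (If $S$ offers no choice of actions, this follows from irreducibility.)

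Hence, from every reachable combination of state and memory element, some finite sequence of recorded transitions leads the strategy to play $x$. This sequence also has positive probability under the true $P$, and so does the unrecorded outcome of $x$. There are finitely many combinations, so the claim follows.

Almost surely, then, some call starts with all transitions from $S$ recorded. In that case $S$ is the state set of a bottom MEC $E$, and the call never ends. Rounding does not decrease the value, and it raises each reward by at most $\delta$. Theorem 2, applied from the start of the call, gives $\mathbf{MP}\ge\mathbf{Val}(E)-6\delta\ge\mathbf{Val}(E)-\varepsilon$ almost surely. If $P$ is weakly communicating, then $\mathbf{Val}(E)=\mathbf{Val}(\mathcal M)$ by (F4).

The table takes at most $(1+1/\delta)^{nk}$ values, and the round-robin pointers take at most $2^k$. This gives the memory bounds. □

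This proves sufficiency in Theorem 1. If $\mathbf p_{\min}$ is known, we may take $d=0$. The bound $\mathbf p_{\min}$ then affects only the output probability $\eta$, and not the number of memory elements.

## 6 LIMITS OF FINITE MEMORY

### 6.1 NECESSITY OF THE CONDITION

**Lemma 5.** *Every member of a learnable set is weakly communicating.*

*Proof.* Let $E$ be a bottom MEC of $P$, and suppose $E'$ is another MEC. Choose a rational $\beta\in(0,1]$ such that each of the two can be reached with probability at least $\beta$. Let $R^0$ be $\beta/2$ on $E'$ and $0$ elsewhere. Let $R^1$ be the same, except that it is $1$ on $E$. The corresponding values are at least $\beta^2/2$ and at least $\beta$.

Take $\varepsilon=\beta^2/4$. Under $R^1$, a run that avoids $E$ has mean payoff at most $\beta/2<\beta-\varepsilon$. So an almost surely $\varepsilon$-optimal strategy enters $E$ almost surely. Until it does, its observations under $R^0$ and $R^1$ coincide. It therefore enters $E$ under $R^0$ as well, and obtains $0<\beta^2/2-\varepsilon$. □

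A finite-memory strategy and an MDP induce a Markov chain on $Q\times M$. By a *recurrent class* we mean one that is reachable in this chain. Each recurrent class has an almost surely constant mean payoff. For a fixed strategy and fixed rewards, the recurrent classes and the pairs played in them depend only on the topology.

Let $N=n|M|$, and let $\alpha$ be the least nonzero output probability of the strategy. The next lemma expresses that a machine that keeps leaving $F$ must do so at a rate polynomial in $p(F)$.

**Lemma 6.** *Let $F$ be a proper EC of a weakly communicating $P$, and let all rewards at states outside $S(F)$ be zero. A recurrent class in which an exit of $F$ is played has mean payoff at most*
$$\frac{N}{(\alpha\, p(F))^{N}\ \mathrm{ret}(F)} .$$

*Proof.* Start the class in its stationary distribution. Let $\varphi$ be the probability that a given step plays an exit, and $\psi$ the probability that its state lies in $S(F)$. The mean payoff is at most $\psi$.

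From any $(q,m)$ in the class with $q\in S(F)$, consider a shortest way to play an exit. It takes at most $N$ steps, and all steps before the exit use pairs of $F$. So an exit is played within $N$ steps with probability at least $(\alpha p(F))^N$. A union bound over these steps gives
$$\psi\,(\alpha p(F))^N\le N\varphi .$$

By (F3), the states of the class lie in the MEC. For such a state $q$, let $v(q)$ be the minimal expected time to hit $S(F)$, with $v=0$ on $S(F)$. Playing an exit increases $v$ by at least $\mathrm{ret}(F)-1$ in expectation. Playing any other pair decreases $v$ by at most $1$ in expectation. In the stationary chain, the expected change of $v$ is zero. Hence $\varphi\cdot\mathrm{ret}(F)\le1$. Combining the two inequalities proves the lemma. □

*Proof of necessity in Theorem 1.* Suppose that $\mathcal P$ is learnable but no $B,d$ work. By Lemma 5, for every $j\ge1$ some $P_j\in\mathcal P$ has a proper EC $F$ with
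$$\mathrm{ret}_j(F)>j\cdot p_j(F)^{-j},$$
where the subscript refers to $P_j$. There are finitely many topologies and sets of pairs. We may thus restrict $j$ to an infinite set on which the topology and $F$ are fixed. Let $P_*$ be one of these $P_j$.

Under $P_*$, uniformly random play uses exits of $F$ with positive long-run frequency. Let $\beta>0$ be a rational lower bound on this frequency. Let the reward be $1$ on the exits of $F$, $\beta/2$ on $F$, and $0$ elsewhere. The value is at least $\beta$ under $P_*$, and at least $\beta/2$ under every $P_j$.

Take a finite-memory strategy that is almost surely $(\beta/4)$-optimal on $\mathcal P$, and fix one of its recurrent classes. Under $P_*$, this class has mean payoff at least $3\beta/4$, so it plays an exit. Under every $P_j$, it has mean payoff at least $\beta/4$. For $j\ge N$, Lemma 6 now gives
$$\frac\beta4\le\frac{N\,p_j(F)^{\,j-N}}{\alpha^N j}\le\frac{N}{\alpha^Nj},$$
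which is false for large $j$. □

This argument uses a single topology and a single reward function. So for weakly communicating systems, the condition remains necessary even if both are revealed to the learner.

### 6.2 MEMORY SIZE

For a fixed signature and a fixed $\varepsilon$, Theorem 3 uses $O(d+1)$ memory elements. Its deterministic version uses $O(B)$ elements when $d=0$. Neither bound can be improved.

**Proposition 1.** *Consider the signature of the example in Section 3, and let $\varepsilon<1/12$. A strategy that is almost surely $\varepsilon$-optimal in all $(2,d)$-self-timed MDPs has at least $d/3$ memory elements. For $B\ge3$, a deterministic strategy that is almost surely $\varepsilon$-optimal in all $(B,0)$-self-timed MDPs has at least $B/18$ memory elements.*

*Proof.* Let the reward be $1/4$ for action $a$, $1$ for the pair $(s,b)$, and $0$ at $s''$. The value is always at least $1/4$, and it is $1/3$ when $y=1/2$.

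For the first claim, we may assume $d\ge1$, so that $P_{1/2,1/2}$ is $(2,d)$-self-timed. For the second, $P_{0,1/2}$ is $(B,0)$-self-timed. In either case, every recurrent class must play $(s,b)$, since $1/4<1/3-\varepsilon$. Lemma 6 then shows that every $P_{x,y}$ in the respective class with the same topology satisfies
$$\frac16\le\frac{N}{(\alpha\,p(F_a))^N\,(1+1/y)},\qquad N=3|M| .$$
Taking $y=x^d$ and $x\to0$ forces $N\ge d$. Taking $\alpha=1$, $x=0$ and $y=1/(B-1)$ forces $N\ge B/6$. □

### 6.3 LEARNING FROM THE TOPOLOGY ALONE

A *split* of a topology is a partition of $Q$ into nonempty sets $Q_1,Q_2$ such that

- every state of $Q_1$ has an action all of whose successors lie in $Q_1$, and
- every action at every state of $Q_2$ has a successor in $Q_2$.

**Corollary 2.** *Let $T$ be a strongly connected topology. The set of all transition functions with topology $T$ is learnable if and only if $T$ has no split.*

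*Proof.* Suppose there is no split, and let $F$ be a proper EC. Starting from $S(F)$, repeatedly add any state that has an action all of whose successors are already present. If the resulting set $Q_1$ were not $Q$, it would form a split with its complement. So $S(F)$ can be reached surely within $n-1$ steps from every state. Hence every $P$ with topology $T$ is $(n,0)$-self-timed.

Conversely, let $Q_1,Q_2$ be a split. Keep only the pairs at $Q_1$ whose successors all lie in $Q_1$, and take a bottom strongly connected component of the resulting graph. The kept pairs at its states form a proper EC $F$. Every exit of $F$ has a successor in $Q_2$.

Define $P_j$ with topology $T$ as follows. A pair with a successor in $Q_2$ moves to $Q_2$ with probability at least $1-1/j$. Every other pair chooses its successor uniformly. Then $p_j(F)\ge1/n$, whereas
$$\mathrm{ret}_j(F)\ge\sum_{i\ge0}(1-1/j)^i=j .$$
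No $B,d$ work for all $j$, so the set is not learnable by Theorem 1. □

The absence of a split is known in another context. It is the ergodicity condition for the mean-payoff game in which an opponent chooses the successors (Gurvich and Lebedev, 1989; Akian et al., 2015).

## 7 CONCLUSION

We have determined which knowledge about the transition function allows a finite-memory strategy to learn a near-optimal mean payoff with probability one. A global lower bound on the probabilities is not needed. What matters is that each end component can time its own exits, and the memory required grows linearly with the exponent in this condition.

The guarantee concerns the limit only, and the phases of our strategy can be extremely long. It remains open how short they can be made, how the memory must depend on the size of the MDP and on $\varepsilon$, and which classes are learnable when the prior knowledge also restricts the rewards.
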